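# The 2/3 Rate Is Optimal for Non-Convex Learning with Concentrated Differential Privacy and Strong Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated methods add noise in every round and pay for all rounds by composition. A trusted server needs to protect only the final model, so it could conceivably avoid this cost. For $n$ clients with $G$-Lipschitz, $L$-smooth losses on $\mathbb R^d$ and initial gap $\Delta$, variance-reduced methods reach gradient norm $O\big((\sqrt{L\Delta G}\,\varrho)^{2/3}+G\varrho\big)$ under $\rho$-zero-concentrated differential privacy (zCDP), where $\varrho=\sqrt d/(n\sqrt\rho)$. The published lower bound for arbitrary algorithms accounts only for the second term. We prove that the first term is also necessary, up to logarithmic factors, in a range of parameters where it exceeds the second by a polynomial factor. In this range, client gradients may be much larger than the initial gradient of the average loss. The bound holds for every zCDP algorithm, including those that see all losses, use unlimited computation, and release a single point.

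## 1 Introduction

Most methods for Federated Learning (FL) obtain Differential Privacy (DP) by clipping client messages and adding Gaussian noise in every round. Islamov et al. [1] showed that error feedback and double momentum make this approach converge for non-convex losses under arbitrary data heterogeneity. They later extended it to Byzantine clients [2]. They leave the tightness of their utility bound open, and they observe that their method needs less noise when the server is trusted.

With a trusted server, optimality is poorly understood even when gradients are bounded. The best high-dimensional guarantee has exponent $2/3$ [3, 4], while the lower bound of [3] comes from a convex problem and has exponent $1$. The gap is the cost of composing many gradient estimates. A trusted server need not release those estimates, or even compute them. We therefore ask:

> *Can an algorithm that sees every loss and protects only its final model improve on the 2/3 rate?*

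**Our contributions.** For zCDP and strongly heterogeneous clients, it cannot.

- We prove a lower bound that matches the $2/3$ rate in each of $L,\Delta,G,d,\rho$ and the accuracy $\alpha$, up to logarithmic factors (Theorem 2 and Corollary 1). It places no restriction on oracle access, running time, or the way noise is added.
- We construct smooth losses whose approximate stationary points retain the privacy cost of $K$ rounds of $d$-dimensional aggregation, although each point has only $d$ coordinates.
- We prove a lifting lemma that lets a smooth function encode a long discrete word without creating unwanted stationary points (Lemma 4).

The result has two limits. First, it covers zCDP, and hence Gaussian DP, but not all $(\varepsilon,\delta)$-DP algorithms with $\delta=1/\mathrm{poly}(n)$. Second, the bounds match when $L\Delta/(G\alpha)$ is at most a small fixed power of $G/\alpha$ and of $d$. If $G,L,\Delta$ are fixed and $\alpha\to0$, a gap remains.

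### 1.1 Problem Formulation and Assumptions

Given $\alpha>0$, we seek a point $x\in\mathbb R^d$ with $\|\nabla f(x)\|\le\alpha$, where
$$f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
and $f_i$ is the private loss of client $i$.

**Assumption 1.** Each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz. Moreover, $f(0)-\inf f\le\Delta$.

**Assumption 2.** Each $f_i$ is $G$-Lipschitz.

A lower bound under both assumptions also holds under Assumption 1 alone, as in [1]. Since $\|\nabla f(0)\|^2\le2L\Delta$, the ratio $G^2/(L\Delta)$ measures how much larger client gradients may be than their initial average. We call heterogeneity *strong* when this ratio is large.

**Definition 1 (zCDP [5]).** An algorithm $\mathcal M$ is $\rho$-zCDP if $D_\lambda(\mathcal M(D)\,\|\,\mathcal M(D'))\le\lambda\rho$ for all $\lambda>1$ and all tuples $D,D'$ of $G$-Lipschitz, $L$-smooth losses that differ in one client. Here $D_\lambda$ is the Rényi divergence.

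We use three facts from [5]:

- Adding $\mathcal N(0,v^2I)$ to a quantity of sensitivity $s$ is $s^2/(2v^2)$-zCDP.
- The parameters add under adaptive composition.
- If $D,D'$ differ in $r$ clients, then $\mathrm{KL}(\mathcal M(D)\,\|\,\mathcal M(D'))\le\rho r^2$.

Let $n^\star$ be the least $n$ for which some $\rho$-zCDP algorithm achieves $\|\nabla f(x)\|\le\alpha$ with probability at least $1/2$ on every input satisfying Assumptions 1 and 2.

### 1.2 Related Work

**Private stationary points.** The $2/3$ rate is due to Arora et al. [3] and Tran and Cutkosky [4]. Arora et al. also prove the convex lower bound and argue informally that privatizing gradient queries cannot give a better rate. Lowy, Ullman and Wright [6] use the exponential mechanism to improve the rate on bounded domains when $d<n\varepsilon$, and describe the general sample complexity as a fundamental open problem. Their algorithm shows why a lower bound must cover methods that use global information. Menart and Nikolov [7] prove oracle complexity bounds when the oracle itself is private.

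*Table 1. Number of clients in units of $\sqrt{d/\rho}$, without logarithmic factors. Results stated for $(\varepsilon,\delta)$-DP are translated by replacing $\varepsilon$ with $\sqrt\rho$.*

| Result | Type | Bound |
|---|---|---|
| Private SpiderBoost [3] | upper | $\sqrt{L\Delta G}/\alpha^{3/2}+G/\alpha$ |
| Mean estimation [3] | lower | $G/\alpha$ |
| **Corollary 1** | lower, zCDP, strong heterogeneity | $\sqrt{L\Delta G}/\alpha^{3/2}$ |

**Hidden iterates.** Releasing only the last iterate amplifies privacy for convex losses [8]. For DP-SGD, this amplification can disappear on non-convex losses [9]. That statement concerns one algorithm and leaves open whether another does better.

**Techniques.** Building a computation into an objective is familiar from oracle lower bounds [10] and from the complexity of local search [11]. Our pairwise checks adapt the accusation step of verifiable secret sharing [12]. The lifting lemma uses restricted isometries for unions of subspaces [13] and submodular costs on supports [14].

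## 2 Why Composition Does Not Give a Lower Bound

This section is informal. Private SpiderBoost pays for about $K=L\Delta/(G\alpha)$ full gradient estimates. A hard instance should therefore force $K$ mean estimation problems of dimension $d$. There are three obstacles.

**The output is too short.** One aggregation can read a $k$-bit secret from each of $N\approx d/k$ clients, but the output cannot store $K$ such readings. We divide the clients into classes of size $K$ and store one XOR per class and round. This fits in about $d$ bits, and resampling a client's secrets still rerandomizes about $Kk$ stored bits.

**Readings are inexact.** Approximate stationarity tolerates errors in a sizable fraction of the secrets, and one error destroys an XOR. We give the clients correlated tables, so that any two misread clients produce a visible inconsistency. This lets the objective discard nearly all misread clients. A client can still change its secret without affecting anyone else's table.

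**The algorithm can skip ahead.** It can output any point, so every point with too few correct XORs must have a large gradient. We add a periodic clock coordinate. The stored values near the current time are forced to be correct, and the reward for them increases with time. The rewards for all other values slowly decrease. These effects balance only if many stored values are correct.

## 3 Theoretical Results

### 3.1 The Upper Bound

The following is the zCDP form of the guarantee in [3]. Appendix F contains a short proof.

**Theorem 1.** For an absolute constant $C$,
$$n^\star\le\left\lceil C\sqrt{\frac d\rho}\left(\frac{\sqrt{L\Delta G}}{\alpha^{3/2}}+\frac G\alpha\right)\right\rceil .$$

### 3.2 The Lower Bound

**Theorem 2.** There are absolute constants $c,K_0>0$ with the following property. Let $\rho\le1$ and
$$K_*=\min\left\{\frac{L\Delta}{G\alpha},\ \Big(\frac G\alpha\Big)^{c},\ d^{\,c}\right\}.$$
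If $K_*\ge K_0$, then
$$n^\star\ge\frac G\alpha\sqrt{\frac d\rho}\cdot\frac{\sqrt{K_*}}{\log^{40}K_*}.$$

*Proof sketch.* The variable consists of a clock, two workspaces used in alternate rounds, and small stores. At an approximate stationary point, the current workspace holds correct XORs for most classes (Lemma 6). The derivative in the clock then forces correct XORs in at least half of all storage cells (Lemma 7). Such a point carries $\Omega(Kk)$ bits about a typical client's secrets, given the other secrets. We replicate each client $r$ times, so zCDP requires $\rho r^2=\Omega(Kk)$. Appendices A–E give the full proof.

**Corollary 1.** If $\rho\le1$ and $K_0\le L\Delta/(G\alpha)\le\min\{G/\alpha,d\}^c$, then
$$n^\star=\widetilde\Theta\left(\frac{\sqrt{L\Delta G\,d}}{\alpha^{3/2}\sqrt\rho}\right),$$
where $\widetilde\Theta$ hides only constants and powers of $\log(L\Delta/(G\alpha))$.

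The two terms of Theorem 1 are equal at $\alpha_0=L\Delta/G$. Corollary 1 applies to every accuracy with
$$\alpha_0\min\{G^2/(L\Delta),\,d\}^{-c}\le\alpha\le\alpha_0/K_0 .$$
The optimal accuracy therefore scales as $n^{-2/3}$ on a range whose width grows polynomially with the heterogeneity and the dimension. Our value of $c$ is small and has not been optimized.

## 4 Conclusion and Future Work

Under zCDP and strong heterogeneity, the composition cost paid by variance-reduced methods is inherent in the problem. Hiding the iterates and using unlimited computation save at most logarithmic factors. Two questions remain open: $(i)$ whether the bounds also match when $G^2\asymp L\Delta$, and $(ii)$ whether they match under approximate DP with inverse-polynomial $\delta$. The second needs a different instance, because approximate DP can cheaply release a secret that many clients share.

## References

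[1] R. Islamov, S. Horváth, A. Lucchi, P. Richtárik, E. Gorbunov. Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682.

[2] R. Islamov, G. Malinovsky, A. Gaponov, A. Lucchi, P. Richtárik, E. Gorbunov. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472.

[3] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. arXiv:2206.00846.

[4] H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. arXiv:2210.06328.

[5] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[6] A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. arXiv:2402.11173.

[7] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. Preprint, 2025.

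[8] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[9] M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[11] P. Hubáček, E. Yogev. Hardness of continuous local search. SODA, 2017.

[12] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.

[13] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. IEEE Trans. Inf. Theory, 2010.

[14] F. Bach. Structured sparsity-inducing norms through submodular functions. NIPS, 2010.

[15] H. Attouch, D. Azé. Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method. Ann. Inst. H. Poincaré C, 1993.

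[16] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom., 1973.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Notation

The letter $C$ denotes an absolute constant that may change between occurrences. The integer $K$ is even and sufficiently large. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in everything else. Set
$$\ell=\lceil\log K\rceil,\qquad \zeta=\ell^{-9},\qquad \eta=K^{-8},\qquad \tau=K^{64},\qquad N=\tau^2 .$$

For a tuple of vectors or numbers, $\|\cdot\|_{\rm av}$ is the root mean square of their norms. The ramp $\varphi(x)=\min\{1,(2-4x)_+\}$ equals $1$ for $x\le1/4$ and $0$ for $x\ge1/2$. The Huber function $\Omega$ is defined by $\Omega(0)=0$ and $\nabla\Omega(x)=x\min\{1,K/\|x\|\}$.

## B Useful Lemmas

**Lemma 1 (Smoothing).** Let $h$ be $B$-Lipschitz and $\delta>0$. There is an $(8B/\delta)$-smooth function $h^\delta$ such that, for every $x$:

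(a) $h^\delta(x)$ lies between the minimum and maximum of $h$ on the $\delta$-ball around $x$;

(b) $\nabla h^\delta(x)$ lies in the closed convex hull of the gradients of $h$ on the $2\delta$-ball around $x$.

*Proof.* Put $\lambda=\delta/(4B)$. The Lasry–Lions envelope
$$h^\delta(x)=\sup_u\inf_v\left\{h(x+u+v)+\frac{\|v\|^2}{2\lambda}-\frac{\|u\|^2}\lambda\right\}$$
is $(2/\lambda)$-smooth [15]. Since $h$ is $B$-Lipschitz, we may restrict to $\|u\|,\|v\|\le\delta/2$. Taking $u=0$ or $v=0$ gives (a).

Suppose $\langle\nabla h,w\rangle\le a$ wherever the gradient exists in the $2\delta$-ball. Then $h(y+sw)\le h(y)+sa$ on the $\delta$-ball for small $s>0$. Hence $\langle\nabla h^\delta(x),w\rangle\le a$, and (b) follows by separation. ∎

**Lemma 2 (Messages).** Let $T$ be a $B$-Lipschitz vector-valued map with $\|T\|\le2$. There is a $C$-Lipschitz, $CB$-smooth function $h(z,y)$ with $h(z,0)=0$ and $\nabla h(z,0)=(0,-T(z))$.

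*Proof.* By Wells' theorem [16], values $h$ and gradients $g$ prescribed on a subset of a Hilbert space extend to a $B$-smooth function if, for all $x,x'$ in that subset,
$$h(x')\le h(x)+\tfrac12\langle g(x)+g(x'),x'-x\rangle+\tfrac B4\|x-x'\|^2-\tfrac1{4B}\|g(x)-g(x')\|^2 .$$
On $\{y=0\}$ the values and the inner product vanish, so this is the Lipschitz condition on $T$. Multiply the extension by a smooth cutoff in $B\|y\|$ that equals $1$ near zero and vanishes for $B\|y\|\ge1$. ∎

Given $B$-Lipschitz messages $T_1,\dots,T_N$, their functions $h_i$, and a scale $s>0$, define two *reading terms* and their *targets*:
$$\text{separate:}\quad \mathcal R(z,\xi)=\Omega(\xi)+\frac1{\tau s}\sum_ih_i(z,s\xi_i),\qquad \bar T=\frac{(T_1,\dots,T_N)}\tau;$$
$$\text{summed:}\quad \mathcal R(z,\xi)=\Omega(\xi)+\frac1{\tau s}\sum_ih_i(z,s\xi/\tau),\qquad \bar T=\frac1N\sum_iT_i .$$
In both cases $\mathcal R-\Omega$ is $C$-Lipschitz in $\xi$ and vanishes at $\xi=0$. Thus $\mathcal R\ge-C$. If $\|\nabla_\xi\mathcal R\|\le\epsilon\le1$, then $\|\xi\|\le C$. Comparing each $\nabla h_i$ with its value at $y=0$ then gives
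$$\|\xi-\bar T(z)\|\le\epsilon+CBs/\tau,\qquad \|\nabla_z(s\mathcal R)\|\le CBs. \tag{1}$$

Next, fix a number of *cells* $p\in\{N,100N\}$ and a finite alphabet $\Sigma$. A *word* is an element of $(\Sigma\cup\{\bot\})^p$. The *items* of a set $\Lambda$ of words are
$$I(\Lambda)=\{(i,c_i):c\in\Lambda,\ i\in[p]\}.$$
Call $\Lambda$ *thin* if $|I(\Lambda)|\le3p$ and $|\Lambda|\le p^5$.

**Lemma 3 (Codes).** There is a linear map $\Phi$ from vectors indexed by words to $\mathbb R^D$, with $D\le C\zeta^{-2}(p\log|\Sigma|+p^6)$, such that
$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\zeta\|u\|\|v\|$$
whenever $u$ and $v$ are supported on the same union of two thin sets.

*Proof.* A thin set is specified by its items and at most $p^5$ subsets of them. The logarithm of the number of pairs of thin sets is therefore at most $C(p\log|\Sigma|+p^6)$. A normalized Gaussian matrix has the stated property on a fixed subspace of dimension at most $2p^5$, except with probability $2e^{-\zeta^2D/C}$, once $D\ge Cp^5/\zeta^2$ [17, Theorem 4.6.1]. Apply a union bound. ∎

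Let $\mathcal E$ be the set of vectors $\Phi u$ with $u\ge0$, $\|u\|=1$ and thin support. Let $\mathcal E_{i\beta}$ be the subset for which every word in the support has $c_i=\beta$. For $e,e'\in\mathcal E$,
$$\langle e,e'\rangle\ge-\zeta,\qquad \big|\|e\|^2-1\big|\le\zeta. \tag{2}$$
If $e\in\mathcal E_{i\beta}$ and $e'\in\mathcal E_{i\beta'}$ with $\beta\ne\beta'$, then also
$$\langle e,e'\rangle\le\zeta,\qquad \|e-e'\|>1. \tag{3}$$

## C The Lifting Lemma

In a separate reading, one client's block has norm about $1/\tau$. By (3), changing one cell of a coded word moves it by a constant distance. The next lemma passes from the first representation to the second.

A *soft word* is a tuple $\pi=(\pi_1,\dots,\pi_p)$ with $\pi_i=\vartheta_i\mathbf 1_{\beta_i}\in\mathbb R^\Sigma$. Here $\beta_i$ is the symbol of cell $i$ and $\vartheta_i\in[0,1]$ is its *confidence*. The cell is *certain* if $\vartheta_i=1$. Define mismatches and a cost by
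$$\mu_{i\beta}=(1-3\pi_{i\beta})_+,\qquad \mu_{i\bot}=(3\vartheta_i-2)_+,$$
$$\kappa(\Lambda,\pi)^2=\frac1p\sum_{(i,\beta)\in I(\Lambda)}\mu_{i\beta}^2+\frac{|\Lambda|}{p^5}.$$
The function $\kappa$ is $5$-Lipschitz in $\pi$ for $\|\cdot\|_{\rm av}$, and $\kappa^2$ is submodular in $\Lambda$.

Call $\Lambda$ *faithful* if $\kappa^2\le\ell^{-4}$. Each cell has at most two items of mismatch below $1$, and a certain cell has only one. Consequently:

- **(F1)** A union of at most $\ell^4$ faithful sets is thin.
- **(F2)** Outside at most $p/\ell^4$ cells, all words of a faithful set agree with $\pi$ on its certain cells.

Let $\mathcal E(\pi)\subseteq\mathcal E$ consist of the vectors with faithful support.

**Lemma 4 (Lifting).** Let $z\mapsto\pi(z)$ be $1$-Lipschitz for $\|\cdot\|_{\rm av}$. There is a function $P(z,X)$ that is $12\ell^7$-Lipschitz, $4$-Lipschitz in $X$, and $K^C$-smooth, with $|P(z,0)|\le1$. For $\|X\|\le\ell^4$ and $\pi=\pi(z)$, it satisfies:

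(a) $\nabla_XP\in2\,\mathrm{conv}(\mathcal E(\pi)\cup\{0\})$ and $\|\nabla_XP\|\ge1/\ell$;

(b) if $\pm P>2$, then $\pm\langle X,e\rangle\ge1$ for some $e\in\mathcal E(\pi)$.

*Proof.* **Construction.** Write $X_\Lambda$ for the restriction of $(\Phi^\top X)_+$ to $\Lambda$. For thin $\Lambda$, the function $\|X_\Lambda\|$ is convex and $2$-Lipschitz. Define
$$\Psi(\pi,X)=\max_{\Lambda\text{ thin}}\left\{\|X_\Lambda\|-\ell^7\kappa(\Lambda,\pi)\right\}\ge0 .$$

Draw a threshold uniformly from $[1/3,2/3]$. Form a word by keeping the symbols whose confidence exceeds the threshold and replacing the others by $\bot$. Let $v(\pi)$ be the probability vector of this word. Its support has at most $p+1$ words, all of whose items have mismatch zero. Moreover, $\|v(\pi)-v(\pi')\|_1\le6p\|\pi-\pi'\|_{\rm av}$.

Thus $y(\pi)=\Phi v(\pi)/p$ is $12$-Lipschitz and has norm at most $2/p$. Evaluating the maximum at the support of $v(\pi)$ gives
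$$\Psi(\pi,y(\pi))\ge\tfrac12p^{-3/2}-\ell^7\sqrt{(p+1)/p^5}\ge p^{-2}. \tag{4}$$
Set
$$\Psi_\pm(z,X)=\Psi\big(\pi(z),\,y(\pi(z))\pm X\big),\qquad \delta=p^{-3},\qquad P=\Psi_+^\delta-\Psi_-^\delta .$$
Every function in the maxima defining $\Psi_\pm$ is $6\ell^7$-Lipschitz, and $2$-Lipschitz in $X$. Lemma 1 gives the regularity claims.

**Location of the gradient.** Fix $(z,X)$ with $\|X\|\le\ell^4$. Call a set *active* for a sign if it attains the corresponding maximum somewhere within distance $2\delta$. At $(z,X)$, its value is within $24\ell^7\delta=o(p^{-2})$ of that maximum. Hence $\ell^7\kappa\le3\ell^4$, so the set is faithful.

Since $\pm P\le\Psi_\pm+o(1)$, this proves (b). By Lemma 1(b),
$$\nabla_XP=\mathbb E\,\Phi u_++\mathbb E\,\Phi u_-,$$
where each random vector $u_\pm$ is zero or a nonnegative unit vector supported on an active set. This proves the first part of (a).

**Active sets overlap.** By convexity and (4), one of the two maxima has value $\psi\ge p^{-2}$. Fix that sign, and put $Y=y(\pi)\pm X$ and $a(\Lambda)=\|Y_\Lambda\|$. Its active sets satisfy $0.99\psi\le a(\Lambda)\le3\ell^4$. The associated unit vectors are within $o(1)$ of $Y_\Lambda/a(\Lambda)$.

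Define
$$V(\Lambda)=a(\Lambda)^2-\ell^{14}\kappa(\Lambda,\pi)^2,\qquad \phi(x)=x^2-(x-\psi)_+^2 .$$
The set function $V$ is supermodular. On $[0,\infty)$, the function $\phi$ is convex and increasing, with $\phi(0)=0$.

Every thin set has $\ell^7\kappa\ge(a-\psi)_+$, so $V\le\phi(a)$. An active set also satisfies
$$V=(a-\ell^7\kappa)(a+\ell^7\kappa)\ge0.99\psi\big(a+(a-\psi)_+\big)\ge0.99\,\phi(a).$$

Take active sets with $a:=a(\Lambda)\le a(\Lambda')\le1.01a$. Their union is thin by (F1), and $a(\Lambda\cup\Lambda')\le1.43a$. A direct calculation gives $\phi(1.43a)\le1.87\phi(a)$ for $a\ge0.99\psi$. Therefore
$$\phi\big(a(\Lambda\cap\Lambda')\big)\ge V(\Lambda)+V(\Lambda')-V(\Lambda\cup\Lambda')\ge0.11\,\phi(a).$$
Convexity yields $a(\Lambda\cap\Lambda')\ge0.11a$. The two associated unit vectors thus have inner product at least $0.01$.

**Norm of the gradient.** The values $a(\Lambda)$ of active sets fall into at most $C\ell$ intervals with endpoint ratio $1.01$. Two independent draws fall into the same interval with probability at least $1/(C\ell)$. All other inner products between the vectors $u_\pm$ are nonnegative. By Lemma 3,
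$$\|\nabla_XP\|^2\ge\frac1{C\ell}-4\zeta\ge\ell^{-2}. \qquad∎$$

## D The Hard Instance

### D.1 Data

There are $N$ *readers*, divided into classes $\mathcal C_1,\dots,\mathcal C_{N/K}$ of size $K$. Each class has one *verifier*. Set $S=K^{31}$ and $Q=100K$. Store $\nu\in\{0,\dots,S-1\}$ belongs to round $j(\nu)=\lfloor\nu/K^{30}\rfloor$.

Reader $i$ holds independent uniform strings $b_i[\nu,q]\in\{0,1\}^{k'}$ for all $\nu$ and all $q\in[Q]$. Its *secret* in round $j$ is the concatenation of its strings with $j(\nu)=j$. It has length $k=K^{30}Qk'$, and we require $k\ge N^6$. A verifier holds all strings of its class.

Fix a round and write $b_i$ for the secrets. For every $i'\ne i$, reader $i$ also holds a table $U_{ii'}:\{0,1\}^k\times\{0,1\}^k\to\{\pm1\}$. The tables are uniformly random subject to
$$U_{ii'}(\beta,\beta')\ne U_{i'i}(\beta',\beta)\quad\Longleftrightarrow\quad \beta\ne b_i\ \text{ and }\ \beta'\ne b_{i'}. \tag{5}$$

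### D.2 Workspaces

The variables are a clock $t\in\mathbb R$, two workspaces $(\xi^1,\xi^2,\xi^3,\xi^4)$, and stores $X_\nu$. Let $s_r=\ell^{-12(r-1)}$ for $1\le r\le4$, and let $s_5=K^{-30}$. The *actual coordinates* of $x$ are
$$t,\qquad (s_1\xi^1,\ s_2\xi^2,\ s_3\xi^3,\ s_4\xi^4/\tau)\ \text{ for each workspace},\qquad (s_5X_\nu)_\nu .$$

For $j\in\{0,\dots,K-1\}$, choose a $K$-periodic, $4$-Lipschitz gate $\theta_j(t)\in[0,1]$. Modulo $K$, it equals $1$ on $[j-\frac14,j+\frac54]$ and vanishes outside $(j-\frac12,j+\frac32)$.

We describe the messages for a single round. The message sent to a workspace is the sum of these messages, weighted by $\theta_j(t)$, over the rounds of its parity. At most one summand is nonzero. Lemma 2 is always applied in actual coordinates.

**Stage 1: reading the secrets.** Choose unit vectors $v_\beta\in\mathbb R^{Ck}$, for $\beta\in\{0,1\}^k$, at pairwise distance at least $1$. Let $\mathcal R_1$ be the separate reading term in $\xi^1$ with messages $v_{b_i}$. Their Lipschitz constant is $B_1\le C$. The soft word
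$$\pi_{i\beta}=\varphi(\|\tau\xi^1_i-v_\beta\|)$$
is $4$-Lipschitz in $\xi^1$.

**Stage 2: lifting.** Apply Lemma 4 to this soft word, with $p=N$, $z=4\xi^1$ and $X=\xi^2$. Call the resulting function $P$. Define
$$\bar X=\frac{\xi^2}{\max\{\|\xi^2\|,1/(2\ell)\}},\qquad \chi_{i\beta}=\varphi\big(8\,\mathrm{dist}(\bar X,\mathcal E_{i\beta})\big),\qquad \chi_i=\sum_{\beta\in\{0,1\}^k}\chi_{i\beta}.$$
By (3), at most one $\chi_{i\beta}$ is positive for each $i$. When there is one, denote its symbol by $\hat b_i$. These functions are $C\ell$-Lipschitz in $\xi^2$.

**Stage 3: reading table entries.** Take a second code $\Phi'$ with $N$ cells and alphabet $\{\pm1\}$, and denote its sets by $\mathcal E'$. For a word $c$ of the first code, let $\mathrm{row}_i(c)$ have entry $U_{ii'}(b_i,c_{i'})$ in cell $i'$. Use $+1$ if $i'=i$ or $c_{i'}=\bot$. On $\mathcal E$, define
$$T_i^3(\Phi u)=\Phi'u',\qquad u'_\omega=\Big(\sum_{c:\ \mathrm{row}_i(c)=\omega}u_c^2\Big)^{1/2}.$$
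The map $u\mapsto u'$ is nonexpansive and preserves norms and thinness. Hence $T_i^3$ is $2$-Lipschitz by Lemma 3. Extend it by Kirszbraun's theorem, which preserves the Lipschitz constant, and project onto the ball of radius $2$.

For $i'\ne i$, this map sends $\mathcal E_{i'\beta}$ into $\mathcal E'_{i',U_{ii'}(b_i,\beta)}$. Therefore
$$\chi_{i'\beta}>0\quad\Longrightarrow\quad \mathrm{dist}\big(T_i^3(\bar X),\ \mathcal E'_{i',U_{ii'}(b_i,\beta)}\big)\le\tfrac18. \tag{6}$$
Let $\mathcal R_3$ be the separate reading term in $\xi^3$ with messages $T_i^3(\bar X)$. Here $B_3\le C\ell/s_2$. The decoded entries are
$$\hat u_{ii'}=\varphi\big(\mathrm{dist}(\tau\xi_i^3,\mathcal E'_{i',+1})\big)-\varphi\big(\mathrm{dist}(\tau\xi_i^3,\mathcal E'_{i',-1})\big).$$

**Stage 4: accusations.** Define accusations and public flags by
$$\mathrm{acc}_{ii'}=\chi_i\chi_{i'}\,\big|\hat u_{ii'}-U_{i'i}(\hat b_{i'},\hat b_i)\big|,\qquad \mathrm{fl}_{ii'}=\chi_i\chi_{i'}\,|\hat u_{ii'}-\hat u_{i'i}| .$$
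Both are zero if $i=i'$ or $\chi_i\chi_{i'}=0$.

Let $\mathcal R_4$ be the summed reading term in $\xi^4\in\mathbb R^N$ in which reader $i'$ sends $(\mathrm{acc}_{ii'})_i/\tau$. This message has norm at most $2$ and is $C\ell$-Lipschitz in $(\xi^2,\xi^3)$. Thus $B_4\le C\ell/s_3$. The target is $A/\tau$, where $A_i=\frac1N\sum_{i'}\mathrm{acc}_{ii'}$. Write $\hat A=\tau\xi^4$.

**Discarding readers.** Define the public quantities
$$o=\arg\min_{v\ge0}\Big\{\|v\|_{\rm av}^2+\frac1{\eta N^2}\sum_{i,i'}(\mathrm{fl}_{ii'}-v_i-v_{i'})_+^2\Big\}, \tag{7}$$
$$\sigma_i=o_i+|\hat A_i|/\eta+(1-\chi_i).$$
By strong convexity, $o$ is $(2/\eta)$-Lipschitz in the flags, with both measured in $\|\cdot\|_{\rm av}$. Hence the vector of *suspicion scores* $\sigma$, measured in $\|\cdot\|_{\rm av}$, is $(C\ell/\eta)$-Lipschitz in $(\xi^2,\xi^3,\xi^4)$.

### D.3 Stores and Clock

Store $\nu$ uses the workspace of round $j(\nu)$. It has $100N$ cells, indexed by a class $\gamma$ and by $q\in[Q]$. Put
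$$\sigma^{(q)}=\frac18+\frac q{8Q},\qquad R_{\gamma q}=\{i\in\mathcal C_\gamma:\sigma_i<\sigma^{(q)}\}.$$
The soft word $\pi^\nu$ assigns to cell $(\gamma,q)$ the following symbol and confidence:
$$\Big(R_{\gamma q},\ \bigoplus_{i\in R_{\gamma q}}\hat b_i[\nu,q]\Big),\qquad \min\Big\{1,\ 16Q\min_{i\in\mathcal C_\gamma}|\sigma_i-\sigma^{(q)}|\Big\}.$$
Each symbol has $K+k'$ bits. Every reader in $R_{\gamma q}$ has $\chi_i>3/4$, so the symbol is well defined, and it is locally constant wherever the confidence is positive. It follows that $\pi^\nu$ has Lipschitz constant at most $16Q\sqrt K\cdot C\ell/\eta\le K^{10}$. Let $P_\nu$ be given by Lemma 4 with $z=K^{10}(\xi^2,\xi^3,\xi^4)$ and $X=X_\nu$.

A symbol $(R,v)$ in this cell is *true* if $|R|\ge K/2$ and $v=\bigoplus_{i\in R}b_i[\nu,q]$. Using the code of the store, define
$$J_{\nu\gamma q}(X)=\max\{\langle X,e\rangle:e\in\mathcal E_{(\gamma,q),\beta},\ \beta\text{ true}\}.$$
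Let $\mathrm{ok}_{\nu\gamma q}$ be the smoothing of $\varphi(1-J_{\nu\gamma q})$ with $\delta=1/20$. It depends only on the data of verifier $\gamma$. By Lemma 1, it takes values in $[0,1]$ and satisfies
$$J\ge1\Rightarrow\mathrm{ok}=1,\qquad \mathrm{ok}>0\Rightarrow J\ge\tfrac14,\qquad \nabla\mathrm{ok}\in4\,\mathrm{conv}(\mathcal E\cup\{0\}). \tag{8}$$
Let $\mathrm{sat}_\nu$ be the average of $\mathrm{ok}_{\nu\gamma q}(X_\nu)$ over the cells.

We need three scalar functions:

- $\mathrm{cap}$ is smooth, equals the identity on $[-2,2]$, and satisfies $|\mathrm{cap}|\le3$ and $0\le\mathrm{cap}'\le1$.
- $\lambda\in[0,1]$ is smooth and $S$-periodic. Modulo $S$, it equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
- $w\in[0,1]$ is $S$-periodic with $w'=\omega-1/S$, where $\omega$ is the $S$-periodic extension of $(1-|u|)_+$.

Such a $w$ exists because $\omega$ has integral $1$ over a period. Let $\lambda_\nu,w_\nu,\omega_\nu$ denote the values at $t/s_5-\nu$. Then $\sum_\nu\omega_\nu=1$.

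The objective is
$$\begin{aligned}F={}&\sum_{\text{workspaces}}\Big[s_1\mathcal R_1+s_2\big(\Omega(\xi^2)-P\big)+s_3\mathcal R_3+s_4\mathcal R_4\Big]\\ &+s_5\sum_\nu\Big[\ell^{-3}\Omega(X_\nu)-\lambda_\nu\,\mathrm{cap}(P_\nu)-\Gamma w_\nu\,\mathrm{sat}_\nu\Big],\end{aligned}$$
where the absolute constant $\Gamma$ is chosen in Lemma 7.

**Lemma 5 (Regularity).** We can write $\tau F=H_0+\sum_aH_a$, where $a$ ranges over readers and verifiers, with the following properties.

(a) $H_0$ is data-independent, $K^C$-Lipschitz and $K^C$-smooth.

(b) $H_a$ depends only on the data of $a$, and is $\ell^{26}$-Lipschitz and $\ell^{26}$-smooth.

(c) $F(0)-\inf F\le CK$.

(d) The dimension is at most $C\ell^9Nk$.

*Proof.* A reader contributes six functions from Lemma 2, with constants at most $C\ell/s_3=C\ell^{25}$. Verifier $\gamma$ contributes
$$-\frac{\tau s_5\Gamma}{100N}\sum_{\nu,q}w_\nu\,\mathrm{ok}_{\nu\gamma q}.$$
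Each summand has Lipschitz and smoothness constants at most $C/s_5^2$. The total is at most $CK^{62}/\tau\le1$. All remaining terms are public, and their constants are polynomial in $K$ and independent of $k$. This proves (a) and (b).

Each workspace term is bounded below by $-C$. The terms $\lambda_\nu\,\mathrm{cap}(P_\nu)$ and $\Gamma w_\nu\,\mathrm{sat}_\nu$ contribute at most $Cs_5S=CK$ in absolute value. Together with $|P(z,0)|\le1$, this gives (c).

The workspaces have dimension at most $C\ell^9(Nk+N^7)$. The stores have total dimension at most $C\ell^9S(Nk'+N^6)$. Since $Sk'=k/100$ and $k\ge N^6$, (d) follows. ∎

## E Proof of Theorem 2 (Lower Bound)

In Lemmas 6 and 7, fix any data satisfying (5) and any point $x$ with
$$\|\nabla F(x)\|\le\ell^{-4}. \tag{9}$$

**Lemma 6 (The current workspace is correct).** The reading terms contribute at most $C$ to $|\partial_tF|$, with $C$ independent of $\Gamma$. If $\lambda_\nu>0$, then at least $98\%$ of the cells of $\pi^\nu$ are certain and carry a true symbol.

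*Proof.* **Step 1: each stage is nearly stationary on its own.** At most five gates $\lambda_\nu$ are nonzero. The store terms therefore have gradient at most $Cs_5\ell^7K^{10}\le K^{-19}$ in the variables $(\xi^2,\xi^3,\xi^4)$.

By (9), $\|\nabla_{\xi^4}\mathcal R_4\|\le K^{-18}$. Then (1) gives
$$\|\hat A-A\|_{\rm av}\le\eta^2 \tag{10}$$
whenever a gate $\theta_j$ of that workspace equals $1$. At all times, it also shows that stage 4 has gradient at most $C\ell^{-11}$ in the earlier actual coordinates.

The same reasoning now applies to stage 3. It gives $\|\xi^3-\bar T\|\le3\ell^{-4}$, and again a gradient at most $C\ell^{-11}$ in earlier coordinates.

Next, $\|\nabla\Omega(\xi^2)-\nabla_XP\|\le2\ell^{-4}$. Hence $\|\xi^2\|\le5$ and $\|\xi^2-\nabla_XP\|\le2\ell^{-4}$. Stage 2 has gradient at most $Cs_2\ell^7=C\ell^{-5}$ in $\xi^1$, so $\|\xi^1-\bar T\|\le3\ell^{-4}$.

The bounds in (1) now prove the claim about $\partial_tF$. For the rest of the proof, assume $\lambda_\nu>0$, so that $\theta_{j(\nu)}(t)=1$.

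**Step 2: most readers are read correctly.** By Markov's inequality, all but $o(N)$ cells of the stage 1 soft word are certain and carry $b_i$.

Lemma 4(a) expresses $\nabla_XP/2$ as the mean of a random element of $\mathcal E(\pi)\cup\{0\}$. Averaging $\ell^3$ independent copies shows that there is $\bar u\ge0$, supported on a union of $\ell^3$ faithful sets, with
$$\|2\Phi\bar u-\nabla_XP\|\le3\ell^{-3/2}.$$
Since $\|\nabla_XP\|\ge1/\ell$, the vector $\bar X$ is within $o(1)$ of $\Phi\bar u/\|\bar u\|$. By (F1) and (F2), the latter belongs to $\mathcal E_{i,b_i}$ for all but $o(N)$ readers. For these readers, $\chi_{i,b_i}=1$.

Call a reader *good* if $\chi_{i,b_i}=1$ and $\|\tau\xi_i^3-T_i^3(\bar X)\|\le1/8$. All but $o(N)$ readers are good. If $i$ is good, $i'\ne i$ and $\chi_{i'}>0$, then (3), (6) and (5) give
$$\hat u_{ii'}=U_{ii'}(b_i,\hat b_{i'})=U_{i'i}(\hat b_{i'},b_i).$$
Thus good readers have $A_i=0$, and the flag between two good readers is zero.

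Evaluate (7) at the vector that equals $0$ on good readers and $2$ elsewhere. This shows that the minimum is $o(1)$. Together with (10), it follows that $\sigma_i\le1/8$ for all but $o(N)$ readers.

**Step 3: few misread secrets survive.** Let $W=\{i:\sigma_i<1/4,\ \hat b_i\ne b_i\}$. For distinct $i,i'\in W$, the entries $U_{ii'}(\hat b_i,\hat b_{i'})$ and $U_{i'i}(\hat b_{i'},\hat b_i)$ differ by $2$. The triangle inequality gives
$$\mathrm{acc}_{ii'}+\mathrm{acc}_{i'i}+\mathrm{fl}_{ii'}\ge2\chi_i\chi_{i'}\ge\tfrac98 .$$
Since $o_i+o_{i'}\le1/2$,
$$\mathrm{acc}_{ii'}+\mathrm{acc}_{i'i}+(\mathrm{fl}_{ii'}-o_i-o_{i'})_+\ge\tfrac58 .$$
Sum over these pairs. Bound the flag terms by Cauchy–Schwarz and (7). Bound the accusations using (10) and $|\hat A_i|\le\eta/4$ on $W$. We obtain
$$\frac58\cdot\frac{|W|(|W|-1)}{N^2}\le\sqrt\eta+2\Big(\frac\eta4+\eta^2\Big).$$
Therefore $|W|\le3N/K^2=o(N/K)$.

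All but an $o(1)$ fraction of the classes thus contain no member of $W$ and at least $K/2$ readers with $\sigma_i\le1/8$. Every cell of such a class carries a true symbol. The thresholds are $1/(8Q)$ apart, so each reader makes at most one cell uncertain. At least $Q-K=0.99Q$ cells of the class are certain. ∎

**Lemma 7 (Many stored values are correct).** For a sufficiently large absolute constant $\Gamma$, every store satisfies $\|X_\nu\|\le\ell^4$, and $\frac1S\sum_\nu\mathrm{sat}_\nu\ge\frac12$.

*Proof.* Put $g=\nabla_XP_\nu$. By (9),
$$\big\|\ell^{-3}\nabla\Omega(X_\nu)-\lambda_\nu\,\mathrm{cap}'(P_\nu)\,g-\Gamma w_\nu\nabla\mathrm{sat}_\nu\big\|\le\ell^{-4}. \tag{11}$$
Hence $\|X_\nu\|\le\ell^4$ and $\nabla\Omega(X_\nu)=X_\nu$.

Suppose $\lambda_\nu=1$. We claim that $\langle X_\nu,e\rangle\ge1$ for some $e\in\mathcal E(\pi^\nu)$.

- If $P_\nu>2$, this is Lemma 4(b).
- If $|P_\nu|\le2$, take the inner product of the vector in (11) with $g$. By (2), (8) and Lemma 4(a),
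$$\ell^{-3}\langle X_\nu,g\rangle\ge\ell^{-2}-8\Gamma\zeta-4\ell^{-4}.$$
Thus $\langle X_\nu,g\rangle\ge2$, and Lemma 4(a) gives the claim.
- The case $P_\nu<-2$ cannot occur. For every $e\in\mathcal E$, (11) gives
$$\ell^{-3}\langle X_\nu,e\rangle\ge-(2+4\Gamma)\zeta-2\ell^{-4}>-\ell^{-3},$$
which would contradict Lemma 4(b).

By the claim, (F2), Lemma 6 and (8), we have $\mathrm{sat}_\nu\ge0.97$ whenever $\lambda_\nu=1$. This includes every $\nu$ with $\omega_\nu>0$.

Now differentiate in the clock. The reading terms and the gates $\lambda_\nu$ contribute at most a constant $C_0$ that is independent of $\Gamma$. Hence
$$\Gamma\,\Big|\sum_\nu\omega_\nu\,\mathrm{sat}_\nu-\frac1S\sum_\nu\mathrm{sat}_\nu\Big|\le C_0+1 .$$
The first sum is at least $0.97$. Taking $\Gamma=3(C_0+1)$ completes the proof. ∎

**Proof of Theorem 2.**

**Parameters.** Let $K$ be the largest even integer at most $K_*/\log^5K_*$. By choosing $c$ small, we may assume that $d$ and $G/\alpha$ exceed any required fixed power of $K$.

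Choose the largest $k'$ for which the bound in Lemma 5(d) is at most $d$, and ignore unused coordinates. Then $k\ge N^6$ and $Nk\ge d/(C\ell^9)$. Set
$$r=\left\lfloor\sqrt{\frac{Kk}{5000\rho}}\right\rfloor,\qquad n_0=\frac{G\tau r}{4\ell^{30}\alpha}.$$
For large $K_0$,
$$n_0\ge\frac{G}{C\alpha\,\ell^{34.5}}\sqrt{\frac{dK}\rho}\ge\frac G\alpha\sqrt{\frac d\rho}\cdot\frac{\sqrt{K_*}}{\log^{40}K_*}.$$

Suppose a $\rho$-zCDP algorithm $\mathcal M$ succeeds with $n\le n_0$ clients. Averaging disjoint groups of clients gives an algorithm with the same guarantees for every multiple of $n$. We may therefore assume $n\in[n_0/2,n_0]$.

**Rescaling.** Assign each reader and each verifier to $r$ clients. This is possible because $2Nr\le n$. A client with role $a$ has loss
$$x\mapsto\frac{G^2}{2\ell^{26}L}\Big(H_a+\frac rnH_0\Big)\Big(\frac{Lx}G\Big).$$
Unassigned clients have the same loss with $H_a$ omitted. Since $r/n\le K^{-C}$, Lemma 5 shows that all losses are $G$-Lipschitz and $L$-smooth. Their average is
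$$f(x)=\frac{2\ell^4n_0}{n}\cdot\frac{G\alpha}L\,F\Big(\frac{Lx}G\Big).$$
Its initial gap is at most $C\ell^4KG\alpha/L\le\Delta$. Moreover, $\|\nabla f(x)\|\le\alpha$ implies (9) at $Lx/G$.

**Extracting short lists.** From the rescaled output, form a list for each store $\nu$ and cell $(\gamma,q)$. The list contains every symbol $\beta\ne\bot$ for which some $e\in\mathcal E_{(\gamma,q),\beta}$ has $\langle X_\nu,e\rangle\ge1/4$. Leave the list empty if $\|X_\nu\|>\ell^4$. This operation does not use the data.

If a list has $m$ symbols, summing their witnesses and using (2) and (3) gives $m^2/16\le\ell^8(m+\zeta m^2)$. Hence $m\le32\ell^8$.

For a reader $i\in\mathcal C_\gamma$, let $Z_i$ be the fraction of pairs $(\nu,q)$ whose list at $(\gamma,q)$ contains a true symbol $(R,v)$ with $i\in R$. When $\mathcal M$ succeeds, Lemma 7 and (8) show that at least half of all lists contain a true symbol. Each true symbol covers at least half of its class, so $\frac1N\sum_iZ_i\ge1/4$.

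Draw the data $D$ as in Appendix D.1. Some fixed reader $i$ then has $\mathbb EZ_i\ge1/8$, and therefore
$$\Pr(Z_i\ge1/16)\ge1/16\qquad\text{under }\mathcal M(D). \tag{12}$$

**A nearby dataset.** Form $D'$ by resampling all strings of reader $i$, recomputing its own tables from (5), and updating its verifier. Only $2r$ clients change.

In each constraint of (5) involving $i$, the other reader's bit can be taken as the free uniform bit. The other readers' data are therefore independent of the original strings of $i$, and so is $D'$.

Now evaluate $Z_i$ on $\mathcal M(D')$, still judging truth by the original data. Condition on $D'$ and the output. A listed symbol with $i\in R$ is true for at most one value of $b_i[\nu,q]$. These strings are independent and uniform. Since $SQk'=Kk$ and $k'\ge K$, a union bound gives
$$\Pr(Z_i\ge1/16)\le2^{SQ}\big(32\ell^8\,2^{-k'}\big)^{SQ/16}\le2^{-Kk/32}\qquad\text{under }\mathcal M(D'). \tag{13}$$

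Apply data processing to the two joint laws of $(D,D',\text{output})$. By (12) and (13),
$$\mathbb E\,\mathrm{KL}\big(\mathcal M(D)\,\|\,\mathcal M(D')\big)\ge\frac{Kk\log2}{512}-\log2>\frac{Kk}{1000}.$$
Group privacy bounds the left side by $4\rho r^2\le Kk/1250$. This contradiction proves $n^\star>n_0$. ∎

## F Proof of Theorem 1 (Upper Bound)

If $\alpha\ge G$ or $\alpha^2\ge2L\Delta$, output $0$. Otherwise set
$$s=\frac\alpha{4L},\qquad T=\Big\lceil\frac{32L\Delta}{\alpha^2}\Big\rceil,\qquad q=\Big\lceil\frac G\alpha\Big\rceil,\qquad v^2=\frac{\alpha^2}{128d}.$$
Starting from $x^0=0$, compute
$$g^t=\begin{cases}\nabla f(x^t)+\mathcal N(0,v^2I),&q\mid t,\\ g^{t-1}+\nabla f(x^t)-\nabla f(x^{t-1})+\mathcal N(0,v^2I/q),&\text{otherwise,}\end{cases}$$
and set $x^{t+1}=x^t-sg^t/\|g^t\|$. Output a uniformly random iterate among $x^0,\dots,x^{T-1}$.

The error $e^t=g^t-\nabla f(x^t)$ is a sum of independent Gaussian vectors, so $\mathbb E\|e^t\|\le\sqrt{2dv^2}=\alpha/8$. Smoothness gives
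$$f(x^{t+1})\le f(x^t)-s\|\nabla f(x^t)\|+2s\|e^t\|+Ls^2/2 .$$
After summing, the expected gradient norm of the output is at most $\Delta/(sT)+\alpha/4+\alpha/8\le\alpha/2$. Markov's inequality gives success probability at least $1/2$.

The two kinds of update have sensitivities $2G/n$ and $2Ls/n$. The total zCDP parameter is at most
$$\Big\lceil\frac Tq\Big\rceil\frac{2G^2}{n^2v^2}+\frac{2TqL^2s^2}{n^2v^2}\le\frac{Cd}{n^2\alpha^2}\Big(G^2+\frac{L\Delta G}\alpha\Big).$$
This is at most $\rho$ for the stated number of clients. ∎
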